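\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathscr{G}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\pt}{\boldsymbol{\pi}_\tau}
\newcommand{\sys}[2]{[\![#1,#2]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Conservativeness bounds for partitioned robustness analysis
of networks with uncertain links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
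Stability of a network of linear agents with uncertain links can be certified by integral quadratic constraints (IQCs), one for each element of an edge-partition of the graph. The certificate of Mariano, Kao, and Cantoni is extended to all localized partitions and given a converse: the new local IQCs hold whenever the monolithic IQC holds with a slack proportional to an index $\delta$ of the partition. For links within gain $\gamma$ of ideal, a monolithic margin of $\sqrt{\gamma^2+2\delta(1+\gamma)}$ suffices, whatever the agent dynamics. For such links, on every graph and partition, the excess over $\gamma$ is within a factor $\sqrt2$ of the best worst-case value for tests whose clusters exchange no model information. This factor is proved for agents that may send different signals to different neighbours. For single-output agents, the factor proved is $1+1/\gamma$.
\end{abstract}

\section{Introduction}

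Deducing the stability of a large interconnection from conditions on its parts is a classical theme in systems theory~\cite{MH,AMP}. Such conditions are cheap to verify, but it is rarely known how much of the stability margin they give away.

That question is considered here for networks with uncertain links, described by integral quadratic constraints (IQCs)~\cite{MR}. Building on~\cite{MC1,MC2,PV}, Mariano, Kao, and Cantoni decompose a monolithic IQC into local ones, according to an edge-partition that satisfies an overlap condition~\cite[Theorem~4]{MKC}. Their local IQCs are sufficient only. The loss is examined numerically, and the change in behaviour under partition refinement is left open. Among related methods, chordal decomposition~\cite{AHPR,PHAR} is exact at each frequency, but it needs coupling variables and the cliques of a chordal extension, which are large for graphs such as grids. Cluster-based small-gain conditions for scalar first-order agents are given in~\cite{RG}.

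The main contribution is a decomposition with a conservativeness guarantee. It is governed by an index $\delta\in[0,1]$ that depends only on the graph and the partition.
\begin{itemize}
\item For the general multipliers of~\cite{MKC}, and without the overlap condition, Theorem~\ref{thm:main} gives a certificate that contains~\cite[Theorem~4]{MKC} as a special case. It is satisfied whenever the monolithic IQC has slack greater than $K\delta$, where $K$ depends only on multiplier norms and nominal closed-loop gains. The local linear matrix inequalities (LMIs) keep their dimensions.
\item For gain-bounded links, Theorem~\ref{thm:gain} makes the guarantee independent of the agents, and removes the global hypothesis of nominal stability from the certificate. With diagonal gain multipliers, the decomposition in~\cite{MKC} admits no such guarantee for any non-trivial partition (Proposition~\ref{prop:old}).
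\item For gain-bounded links and given scalings, Theorem~\ref{thm:opt} bounds what any test can achieve if its clusters exchange no model information. On every graph and partition, the new guarantee is optimal to first order in $\delta$, and always within a factor $\sqrt2$. This allows one output per link. For the single-output agents of~\cite{MKC}, it is optimal within a factor that depends only on the uncertainty radius, and exactly optimal for certain partitions of cycles.
\end{itemize}

Several ideas are borrowed. Quadratic partitions of unity come from the IMS localization formula~\cite{CFKS}. Testing an operator on locally supported vectors, with a penalty, is the $\tau_1$ method for pseudospectra~\cite{CCL}, extended to groups in~\cite{CLS} and to doubling spaces in~\cite{W}; see also~\cite{Sako}. A linear programming relative of the duality in Lemma~\ref{lem:dual} appears in~\cite{BN}. The principle that indistinguishable models limit distributed certificates is formalized in~\cite{PL}. The networks behind the factor $\sqrt2$ are damped versions of the walk in~\cite{Sz}. What is new is the network certificate, its guarantees, and lower bounds that apply to all local tests on each given partition.

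Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:model} sets out the model. The results are proved in Section~\ref{sec:main}. In Section~\ref{sec:example} they are used to locate, in the worst case, the point at which refining a partition destroys the certificate. Properties of $\delta$ are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}
Let $[n]:=\{1,\dots,n\}$. A prime denotes transposition, $\bigoplus$ a block diagonal sum, and $\mathbf 1$ a vector of ones. The Euclidean norm and the cardinality of a set are both written $|\cdot|$.

\subsection{Signals and systems}
$\LL_2$ is the space of square integrable vector signals on $[0,\infty)$, with inner product $\ip{\cdot}{\cdot}$. Its norm, and the induced norm, are written $\|\cdot\|$. Truncation to $[0,\tau)$ is $\pt$, and $\LL_{2e}$ consists of the signals with all truncations in $\LL_2$. A \emph{system} is a causal map on $\LL_{2e}$ that fixes $0$. It is \emph{stable} if its $\LL_2$ gain is finite. The interconnection $y=G(u)+d_1$, $u=\varDelta(y)+d_2$ is \emph{well-posed} if it defines a causal map $\sys{G}{\varDelta}:(d_1,d_2)\mapsto(y,u)$ on $\LL_{2e}$. The result of~\cite{MR} is used in the operator form of~\cite[Theorem~1]{MKC}.

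\begin{theorem}[\cite{MR}]\label{thm:iqc}
Let $G$ and $\varDelta$ be stable, with $G$ linear, and let $\varPi$ be bounded and self-adjoint. For each $\alpha\in[0,1]$, assume that $\sys{G}{\alpha\varDelta}$ is well-posed and $\ip{(y,\alpha\varDelta(y))}{\varPi(y,\alpha\varDelta(y))}\ge0$ for all $y\in\LL_2$. If, for some $\epsilon>0$, $\ip{(Gu,u)}{\varPi(Gu,u)}\le-\epsilon\|u\|^2$ for all $u\in\LL_2$, then $\sys{G}{\varDelta}$ is stable.
\end{theorem}

\subsection{Graphs}
Throughout, $\G=(\V,\E)$ is simple and connected, with $\V=[n]$, $n\ge2$, and $m$ edges. Vertex $i$ has neighbour set $\N_i$ and degree $m_i$. A vector $x\in\real^{2m}$ has one entry $x_{ij}$ for each ordered pair of neighbours, and blocks $x_i:=(x_{ij})_{j\in\N_i}$. Sums $\sum_{i,j}$ run over these pairs. The routing matrix $P=P'=P^{-1}$ is defined by $(Px)_{ij}=x_{ji}$.

As in~\cite{MKC}, a \emph{localized edge-partition} $\PP=\{\F_1,\dots,\F_c\}$ is a family of non-empty, connected, possibly overlapping edge sets with union $\E$. The \emph{cluster} $\U_p$ is the set of endpoints of edges in $\F_p$. The partition is \emph{admissible} if any two edges with a common vertex lie together in some $\F_p$. This is~\cite[Assumption~4]{MKC}, and it is not assumed below unless stated.

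\section{Network modelling for robustness analysis}\label{sec:model}

\subsection{An example network}\label{subsec:relay}
Fix an edge $\{j,l\}$. Agent $j$ repeats to all of its neighbours the signal received from $l$, and every other agent outputs zero. This \emph{relay network} has no feedback loop, so no choice of stable links can destabilize it. It is nevertheless rejected by the local IQCs of~\cite{MKC}, with diagonal gain multipliers, when $\{j,l\}$ lies at the boundary of a partition element; see Proposition~\ref{prop:old}. The decomposition developed below avoids this by tapering signals gradually across the overlaps.

\subsection{Uncertain-link network modelling and IQC analysis}
Agent $i$ is a linear system $H_i:\LL_{2e}^{m_i}\to\LL_{2e}^{m_i}$. It receives $x_{ij}$ from neighbour $j$, and sends $v_{ij}=(H_ix_i)_j$ to $j$ through the link system $\varLambda_{ij}$. It is a \emph{broadcast} agent if its $m_i$ outputs always coincide. With $H:=\bigoplus_iH_i$ and $\varLambda:=\bigoplus_{i,j}\varLambda_{ij}$, the network is $\sys{P}{\varLambda\circ H}$. Its equations, $x=P\hat w+d_1$ and $\hat w=\varLambda(Hx)+d_2$, are equivalent to
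\begin{equation}\label{eq:net}
(P-H)x=(\varLambda-I)(Hx)+d,\qquad \hat w=P(x-d_1),\qquad d:=Pd_1+d_2 .
\end{equation}

\begin{assumption}\label{ass:nom}
$\sys{P}{H}$ is stable.
\end{assumption}
In this case $(P-H)^{-1}$ and $\tilde G:=H(P-H)^{-1}=P(P-H)^{-1}-I$ are stable.

\begin{assumption}\label{ass:link}
For some linear $S=\bigoplus_iS_i$ and $S^\dagger=\bigoplus_iS_i^\dagger$, the systems $\varDelta=\bigoplus_i\varDelta_i:=(\varLambda-I)\circ S$ and $G:=S^\dagger\tilde G$ are stable, and $\varDelta\circ G=(\varLambda-I)\circ\tilde G$. For all $\alpha\in[0,1]$, $\sys{G}{\alpha\varDelta}$ is well-posed, and $\alpha\varDelta_i$ satisfies the IQC in Theorem~\ref{thm:iqc} for a given bounded self-adjoint $\varPi_i$.
\end{assumption}

\begin{assumption}\label{ass:cop}
$H_i=N_iD_i^{-1}$ and $U_iN_i+V_iD_i=I$, where $N_i,D_i,U_i,V_i$ are stable and linear, and $D_i$ has a causal inverse.
\end{assumption}

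\begin{remark}
The setting of~\cite{MKC} is the broadcast case. To recover it, multiply $H_i$, $N_i$, $S_i$ there by $\mathbf 1$ on the left, and $U_i$, $S_i^\dagger$ by $\mathbf 1'/m_i$ on the right. The well-posedness in Assumption~\ref{ass:link} is implicit there in the use of Theorem~\ref{thm:iqc}. The weight $S$ accommodates sampled-data links.
\end{remark}

Let $N,D,U,V$ be the direct sums of the agent factors, and $M:=PD-N=(P-H)D$. With a signal $z$ of dimension $2m$, associate
\begin{equation}\label{eq:signals}
x:=Dz,\qquad v:=Nz,\qquad y:=S^\dagger v,\qquad w:=Px,\qquad u:=w-v=Mz .
\end{equation}
Under Assumptions~\ref{ass:nom} and~\ref{ass:cop}, $M^{-1}=U\tilde G+V(P-H)^{-1}$ is stable and $v=\tilde Gu$. With Assumption~\ref{ass:link} as well, $y=Gu$. The \emph{monolithic IQC with slack} $\epsilon>0$ is
\begin{equation}\label{eq:mono}
(\forall z\in\LL_2)\qquad q(z):=\sum_{i\in\V}\ip{(y_i,u_i)}{\varPi_i(y_i,u_i)}\le-\epsilon\|u\|^2 .
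\end{equation}
For broadcast agents, the next result is~\cite[Theorem~3 and Lemma~1]{MKC}.

\begin{theorem}\label{thm:mono}
Under Assumptions~\ref{ass:nom}--\ref{ass:cop}, \eqref{eq:mono} implies that $\sys{P}{\varLambda\circ H}$ is stable.
\end{theorem}
\begin{proof}
As $M$ maps $\LL_2$ onto itself, Theorem~\ref{thm:iqc} shows that $\sys{G}{\varDelta}$ is stable. Hence $u=\varDelta(Gu)+d$ has a unique solution, which depends causally and boundedly on $d$. The substitution $x=(P-H)^{-1}u$ turns this equation into the first one in~\eqref{eq:net}.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Localization of the monolithic certificate}
A \emph{partition of unity} for $\PP$ is a family of numbers $\chi_p(i)\ge0$, with $\chi_p(i)=0$ for $i\notin\U_p$, and $\sum_p\chi_p(i)^2=1$ for all $i\in\V$. Define the \emph{index} $\delta$ of $\PP$ by
\begin{equation}\label{eq:delta}
\delta_{ij}:=1-\sum_p\chi_p(i)\chi_p(j)=\frac12\sum_p\big(\chi_p(i)-\chi_p(j)\big)^2,
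\qquad
\delta:=\min_\chi\max_{\{i,j\}\in\E}\delta_{ij}.
\end{equation}
It is given by a semi-definite program in the graph data alone (Lemma~\ref{lem:dual}), and explicit estimates appear in Lemma~\ref{lem:index}. Fix a minimizer $\chi$. Theorems~\ref{thm:main} and~\ref{thm:gain} remain true for any other $\chi$, if $\delta$ is replaced by an upper bound on its $\delta_{ij}$.

Let $X_p:=\bigoplus_i\chi_p(i)I_{m_i}$, so that $\sum_p\|X_pz\|^2=\|z\|^2$. By linearity of the agents,
\begin{equation}\label{eq:scale}
\text{replacing $z$ by $X_pz$ multiplies $x_i,v_i,y_i$ by $\chi_p(i)$, and $w_{ij}$ by $\chi_p(j)$.}
\end{equation}
Given $\beta_i\ge\|\varPi_i\|$, define
\[
r(z):=\sum_{i\in\V}\beta_i\big(\|y_i\|^2+2\|v_i\|^2+5\|w_i\|^2\big),\qquad q^+:=q+\delta r .
\]

\begin{lemma}\label{lem:ims}
Under Assumptions~\ref{ass:nom}--\ref{ass:cop}, $\sum_pq^+(X_pz)\ge q(z)$ for all $z\in\LL_2$.
\end{lemma}
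\begin{proof}
Fix $i$, and let $\zeta:=(y_i,u_i)$. By~\eqref{eq:scale}, replacing $z$ by $X_pz$ changes $\zeta$ to $\chi_p(i)\zeta+e_p$, where
$e_p:=\big(0,((\chi_p(j)-\chi_p(i))w_{ij})_{j\in\N_i}\big)$. From~\eqref{eq:delta},
\[
\sum_p\chi_p(i)e_p=-\big(0,(\delta_{ij}w_{ij})_{j\in\N_i}\big),\qquad
\sum_p\|e_p\|^2=2\sum_{j\in\N_i}\delta_{ij}\|w_{ij}\|^2 .
\]
Expansion of the quadratic form therefore gives
\[
\sum_p\ip{\chi_p(i)\zeta+e_p}{\varPi_i(\chi_p(i)\zeta+e_p)}
\ge\ip{\zeta}{\varPi_i\zeta}-2\delta\beta_i\big(\|\zeta\|\|w_i\|+\|w_i\|^2\big).
\]
Moreover, $2\|\zeta\|\|w_i\|+2\|w_i\|^2\le\|\zeta\|^2+3\|w_i\|^2\le\|y_i\|^2+2\|v_i\|^2+5\|w_i\|^2$. Summing over $i$ yields $\sum_pq(X_pz)\ge q(z)-\delta r(z)$. Finally, $\sum_pr(X_pz)=r(z)$ by~\eqref{eq:scale}.
\end{proof}

\subsection{Decomposition by localized edge-partitions}
A \emph{splitting} of $q$ is a family of bounded quadratic forms $q_p$ in the signals $(y_i,v_i,x_i)_{i\in\U_p}$, such that $\sum_pq_p(z)\ge q(z)$ for all $z\in\LL_2$. By Lemma~\ref{lem:ims}, the forms $q^+(X_pz)$ are a splitting for every $\PP$. For admissible $\PP$ and broadcast agents, the proof of~\cite[Theorem~4]{MKC} shows that the local forms there, without their $\epsilon_p$ terms, are another.

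\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:nom}--\ref{ass:cop} hold. Let $\PP$ be any localized edge-partition, and $(q_p)$ any splitting of $q$. For $p\in[c]$, consider the local IQC
\begin{equation}\label{eq:local}
(\forall z\in\LL_2)\qquad t\,q_p(z)+(1-t)\,q^+(X_pz)\le-\sum_{i\in\U_p}\epsilon_{p,i}\|z_i\|^2 ,
\end{equation}
where $t\in[0,1]$, $\epsilon_{p,i}\ge0$, and $\sum_{p:\,i\in\U_p}\epsilon_{p,i}>0$ for each $i\in\V$.
\begin{enumerate}
\item[(i)] If \eqref{eq:local} holds for all $p$, then \eqref{eq:mono} holds for some $\epsilon>0$, and $\sys{P}{\varLambda\circ H}$ is stable.
\item[(ii)] If \eqref{eq:mono} holds with $\epsilon>K\delta$, where
\[
K:=\big(\|G\|^2+2\|\tilde G\|^2+5(1+\|\tilde G\|)^2\big)\max_i\beta_i,
\]
then \eqref{eq:local} holds for all $p$, with $t=0$ and suitable $\epsilon_{p,i}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Sum \eqref{eq:local} over $p$. By Lemma~\ref{lem:ims}, there is $\epsilon_0>0$ with $q(z)\le-\epsilon_0\|z\|^2\le-\epsilon_0\|M\|^{-2}\|u\|^2$. Now apply Theorem~\ref{thm:mono}.

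(ii) Since $y=Gu$, $v=\tilde Gu$, and $w=u+v$, one has $r(z)\le K\|u\|^2$. Thus $q^+(z)\le-\epsilon_1\|z\|^2$ for all $z\in\LL_2$, with $\epsilon_1:=(\epsilon-K\delta)\|M^{-1}\|^{-2}$. Evaluating this at $X_pz$ gives \eqref{eq:local} with $t=0$ and $\epsilon_{p,i}=\epsilon_1\chi_p(i)^2$.
\end{proof}

\begin{remark}
With the splitting of~\cite{MKC} and $t=1$, part (i) recovers~\cite[Theorem~4]{MKC}. The content of the extension lies in the choice $t=0$ and its converse (ii). It is not claimed that $t=0$ is the better choice for every network. With $t$ left free, the certificate accepts every network accepted in~\cite{MKC}, and also carries the guarantee.
\end{remark}

More can be said for gain-bounded links. Given $\gamma>0$, the links are \emph{$\gamma$-bounded} if $\|\varLambda_{ij}(f)-f\|\le\gamma\|f\|$ for all $f\in\LL_2$ and all $(i,j)$. They may be non-linear and time-varying. Given scalings $\varphi_{ij}>0$, write $\|v\|_\varphi^2:=\sum_{i,j}\varphi_{ij}\|v_{ij}\|^2$, and use the same subscript for the induced norm. The pair $(H,\varphi)$ \emph{has margin} $\Gamma>0$ if Assumption~\ref{ass:nom} holds and $\Gamma\|\tilde G\|_\varphi<1$. This is the monolithic IQC for $\Gamma$-bounded links, with $S=I$ and the diagonal multiplier for which $q(z)=\Gamma^2\|v\|_\varphi^2-\|u\|_\varphi^2$. Define
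\begin{equation}\label{eq:Gamma0}
q_{\Gamma,\tau}(z):=\Gamma^2\|\pt v\|_\varphi^2-\|\pt u\|_\varphi^2,\qquad
\Gamma_0:=\sqrt{\gamma^2+2\delta(1+\gamma)} .
\end{equation}

\begin{theorem}\label{thm:gain}
Suppose only Assumption~\ref{ass:cop} holds, and let $\PP$ be any localized edge-partition. For $p\in[c]$, consider the local IQC
\begin{equation}\label{eq:localgain}
(\exists\epsilon_p>0)\ (\forall\tau\ge0)\ (\forall z\in\LL_{2e}\text{ with }z_i=0\text{ for }i\notin\U_p)\qquad
q_{\Gamma_0,\tau}(z)\le-\epsilon_p\|\pt z\|^2 .
\end{equation}
\begin{enumerate}
\item[(i)] If \eqref{eq:localgain} holds for all $p$, then $\sys{P}{\varLambda\circ H}$ is stable for all $\gamma$-bounded links for which it is well-posed.
\item[(ii)] If $(H,\varphi)$ has margin $\Gamma_0$, then \eqref{eq:localgain} holds for all $p$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) In this part, norms and inner products are taken over $[0,\tau)$. For any $z\in\LL_{2e}$,
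\[
\sum_p\|\chi_p(j)w_{ij}-\chi_p(i)v_{ij}\|^2=\|u_{ij}\|^2+2\delta_{ij}\ip{w_{ij}}{v_{ij}},
\]
and
\[
2\ip{w_{ij}}{v_{ij}}=2\|v_{ij}\|^2+2\ip{u_{ij}}{v_{ij}}\le(2+\gamma)\|v_{ij}\|^2+\gamma^{-1}\|u_{ij}\|^2 .
\]
Since $0\le\delta_{ij}\le\delta$ and $\Gamma_0^2-\delta(2+\gamma)=\gamma^2(1+\delta/\gamma)$, it follows from~\eqref{eq:scale} that
\[
\sum_pq_{\Gamma_0,\tau}(X_pz)\ge(1+\delta/\gamma)\,q_{\gamma,\tau}(z).
\]
Applying \eqref{eq:localgain} to each $X_pz$ gives
\begin{equation}\label{eq:coercive}
\epsilon_0\|z\|^2\le\|u\|_\varphi^2-\gamma^2\|v\|_\varphi^2,\qquad\epsilon_0:=\frac{\min_p\epsilon_p}{1+\delta/\gamma}.
\end{equation}
Now let $x$ solve \eqref{eq:net} for $d_1,d_2\in\LL_2$, and take $z=D^{-1}x$. Then $u=(\varLambda-I)(v)+d$, so $\|u\|_\varphi\le\gamma\|v\|_\varphi+\|d\|_\varphi$ by causality. From~\eqref{eq:coercive},
$\epsilon_0\|z\|^2\le2\gamma\|Nz\|_\varphi\|d\|_\varphi+\|d\|_\varphi^2$.
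As $N$ is stable, $\|z\|\le C\|d\|$ with $C$ independent of $\tau$ and $d$. Letting $\tau\to\infty$ bounds $x=Dz$, and hence $\hat w$, in $\LL_2$.

(ii) By causality, $\|\pt v\|_\varphi\le\|\tilde G\|_\varphi\|\pt u\|_\varphi$ and $\|\pt z\|\le\|M^{-1}\|\|\pt u\|$ for all $z\in\LL_{2e}$. So \eqref{eq:localgain} holds with
$\epsilon_p=(1-\Gamma_0^2\|\tilde G\|_\varphi^2)\|M^{-1}\|^{-2}\min_{i,j}\varphi_{ij}$.
\end{proof}

Condition \eqref{eq:localgain} involves only the agents in $\U_p$ and the scalings of the links that touch $\U_p$. No counterpart of (ii), with any finite margin, holds for the earlier decomposition, even if its scalings are optimized.

\begin{proposition}\label{prop:old}
Let $\PP$ be admissible, with $\F_p\ne\E$ for some $p$. There is a relay network that has any prescribed margin $\Gamma$ for suitable scalings, but violates the $p$-th IQC of~\cite[Theorem~4]{MKC} for the diagonal multiplier with every radius $\gamma\ge0$ and all scalings $\varphi_{ik}\ge0$.
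\end{proposition}
\begin{proof}
By connectedness, there is an edge $\{j,l\}\notin\F_p$ with $j\in\U_p$. Take the corresponding network from Section~\ref{subsec:relay}. It is nominally stable because $(PH)^2=0$. Also $v_{jk}=x_{jl}=u_{lj}$ for $k\in\N_j$, so $\|\tilde G\|_\varphi^2=\sum_k\varphi_{jk}/\varphi_{lj}$, which can be made arbitrarily small.

Let $1/\xi_i$ be the number of clusters containing $i$, and $1/\eta_{ik}$ the number of partition elements containing $\{i,k\}$. Then $\eta_{ik}\ge\max\{\xi_i,\xi_k\}$. The operators called $J$ and $K$ in~\cite{MKC} map $z$ to $x-v$ and $x-w$, and the terms there that couple distinct edges vanish for a diagonal multiplier. The $p$-th local form, without its $\epsilon_p$ term, is thus
\begin{align*}
&\sum_{i\in\U_p}\sum_{k\in\N_i}\xi_i\varphi_{ik}\big(\gamma^2\|v_{ik}\|^2-\|x_{ik}-v_{ik}\|^2\big)\\
&\qquad+\sum_{(i,k):\,\{i,k\}\in\F_p}\eta_{ik}\varphi_{ik}\big(\|x_{ik}-v_{ik}\|^2-\|x_{ki}-v_{ik}\|^2\big),
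\end{align*}
and it is required to be strictly negative. Fix $f\in\LL_2$ of unit norm. For $k\in\N_j$, set $x_{kj}=f$ if $\{j,k\}\in\F_p$, and $x_{jk}=f$ otherwise. Set all other inputs to zero. Then $z=D^{-1}x=(UH+V)x$ is a non-zero element of $\LL_2$ supported in $\U_p$, and $v_{jk}=f$ for all $k\in\N_j$. The form equals
\[
\xi_j\gamma^2\sum_{k\in\N_j}\varphi_{jk}
+\sum_{k:\,\{j,k\}\in\F_p}\big((\eta_{jk}-\xi_j)\varphi_{jk}+(\eta_{jk}-\xi_k)\varphi_{kj}\big)\ \ge\ 0 .\qedhere
\]
\end{proof}

By contrast, Theorem~\ref{thm:gain} certifies this network for every $\gamma$, with suitable scalings.

\subsection{Limits on all local tests}
Fix $\G$, $\PP$, and $\gamma>0$, and consider agents that satisfy Assumption~\ref{ass:cop}. A \emph{local test} consists of $c$ yes/no rules. Rule $p$ is an arbitrary function of the scalings $\varphi$ and the models of the agents in $\U_p$. The test \emph{accepts} $(H,\varphi)$ if all rules say yes. It is
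\begin{itemize}
\item \emph{sound} if every nominally stable network it accepts is stable for all $\gamma$-bounded links that keep it well-posed;
\item \emph{$\Gamma$-complete} if it accepts every $(H,\varphi)$ that has margin $\Gamma$.
\end{itemize}
Let $\Gamma^\star$ be the infimum of the $\Gamma$ for which a sound, $\Gamma$-complete local test exists. Let $\Gamma^\star_{\rm b}$ be the same quantity when only broadcast agents are considered. Thus $\Gamma^\star-\gamma$ is the smallest worst-case loss of margin that the partition allows. Finally, let $\Gamma_1\ge\gamma$ be the larger root of
\begin{equation}\label{eq:Gamma1}
2\Gamma_1(\Gamma_1-\gamma)=\delta(2+\gamma+\Gamma_1).
\end{equation}

\begin{lemma}\label{lem:fool}
Let $H^\circ,H^1,\dots,H^c$ be static, nominally stable networks, with $H^p_i=H^\circ_i$ for $i\in\U_p$. Suppose $I-(1+\gamma)PH^\circ$ is singular, and every $(H^p,\varphi)$ has margin $\Gamma$ for one common $\varphi$. Then $\Gamma^\star\ge\Gamma$. If all the agents are broadcast agents, then $\Gamma^\star_{\rm b}\ge\Gamma$.
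\end{lemma}
\begin{proof}
A test that is $\Gamma'$-complete for some $\Gamma'\le\Gamma$ accepts each $(H^p,\varphi)$. Rule $p$ cannot distinguish $H^p$ from $H^\circ$, so the test accepts $(H^\circ,\varphi)$. Give every link the $\gamma$-bounded transfer function $\varLambda(s)=1+\gamma/(s+1)$. The map $d_1\mapsto x$ has transfer function $(I-\varLambda(s)PH^\circ)^{-1}$. It is proper because $I-PH^\circ$ is invertible, and it has a pole at $s=0$. The network is thus well-posed and unstable, so the test is not sound.
\end{proof}

\begin{theorem}\label{thm:opt}
For every graph $\G$, localized edge-partition $\PP$, and $\gamma>0$, the following hold with $\sigma_0:=\Gamma_0-\gamma$.
\begin{enumerate}
\item[(i)] $\Gamma_1\le\Gamma^\star\le\Gamma_0$. Consequently,
\[
\max\Big\{\frac1{\sqrt2},\,1-\frac{\sigma_0}{2\gamma}\Big\}\,\sigma_0\le\Gamma^\star-\gamma\le\sigma_0 ,
\]
and $\Gamma^\star-\gamma=(1+1/\gamma)\delta+O(\delta^2)$, with a constant that depends only on $\gamma$.
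\item[(ii)] $\delta\le\Gamma^\star_{\rm b}-\gamma\le\sigma_0\le(1+1/\gamma)\delta$.
\item[(iii)] If $\G$ is a cycle, and $\F_p$ consists of the edges not incident with $p$ for $p\in[n]$, then $\Gamma^\star_{\rm b}=\Gamma^\star=\Gamma_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:gain} gives $\Gamma^\star_{\rm b}\le\Gamma^\star\le\Gamma_0$. By~\eqref{eq:Gamma0},
\begin{equation}\label{eq:sigma}
2\gamma\sigma_0+\sigma_0^2=2\delta(1+\gamma),
\end{equation}
whence $\sigma_0\le(1+1/\gamma)\delta$. The lower bounds use Lemma~\ref{lem:fool}. All networks below are static, so signals may be treated as vectors. Let $a_{ij}$ and $\bar a_i=\sum_ja_{ij}$ be the weights in Lemma~\ref{lem:dual}.

(i) For $f\in\real^n$, define $Ef\in\real^{2m}$ by $(Ef)_{ij}:=\sqrt{a_{ij}}\,f_i$. Then
\[
|Ef|^2=\sum_i\bar a_if_i^2,\qquad (Ef)'P(Ef)=\sum_{i,j}a_{ij}f_if_j,\qquad PE\mathbf1=E\mathbf1\ne0 .
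\]
For $\A\subseteq\V$, let $R_\A$ be the orthogonal projector onto $\{Ef\,|\,f_i=0\text{ for }i\notin\A\}$. It is block diagonal, and its $i$-th block is the same for all $\A$ that contain $i$. With $b:=\Gamma_1$, let
\[
H^\A:=\frac{1}{1+\gamma}R_\A-\frac1{1+b}(I-R_\A),\qquad H^\circ:=H^\V,\qquad H^p:=H^{\U_p}.
\]
These networks are nominally stable because $\|H^\A\|<1$. The matrix $I-(1+\gamma)PH^\circ$ annihilates $E\mathbf1$.

Fix $p$, and write $R:=R_{\U_p}$ and $\mu:=2+\gamma+b$. By Lemma~\ref{lem:dual}, $RPR\preceq(1-\delta)R$. For the network $H^p$,
\[
\tilde G=B^{-1}P,\qquad B:=(H^p)^{-1}-P=\mu R-(1+b)I-P .
\]
Suppose $Be=\lambda e$, with $e\ne0$ and $|\lambda|<b$. Then $k:=1+b+\lambda$ lies in $(1,1+2b)$, and $(kI+P)e=\mu Re$. Multiplying by $kI-P$ gives
\[
(k^2-1)e=\mu(kI-P)Re .
\]
In particular, $Re\ne0$. The inner product with $Re$ yields $g(k)\ge0$, where $g(k):=k^2-1-\mu(k-1+\delta)$. However, $g$ is strictly convex, $g(1)=-\mu\delta\le0$, and $g(1+2b)=2b(b-\gamma)-\mu\delta=0$ by~\eqref{eq:Gamma1}. So $g(k)<0$, a contradiction. As $B$ is symmetric, $\|\tilde G\|\le1/b$. With $\varphi\equiv1$, each $H^p$ therefore has every margin $\Gamma<b$, and $\Gamma^\star\ge\Gamma_1$ by Lemma~\ref{lem:fool}.

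Let $\sigma_1:=\Gamma_1-\gamma$, so that $0\le\sigma_1\le\sigma_0$. By \eqref{eq:Gamma1} and \eqref{eq:sigma},
\[
2\gamma\sigma_1+2\sigma_1^2=2\delta(1+\gamma)+\delta\sigma_1\ge2\gamma\sigma_0+\sigma_0^2 .
\]
This gives $2\sigma_1^2\ge\sigma_0^2$, and $2\gamma(\sigma_0-\sigma_1)\le2\sigma_1^2-\sigma_0^2\le\sigma_0^2$. The displayed bounds in (i) follow, and the expansion then follows from~\eqref{eq:sigma}.

(ii) Redefine $H^\A$ so that agent $i$ broadcasts
\[
f_i=\frac{1}{(1+\gamma)\bar a_i}\sum_{j\in\N_i}a_{ij}x_{ij}\quad\text{if }i\in\A\text{ and }\bar a_i>0,\qquad f_i=0\quad\text{otherwise}.
\]
The absolute row sums of $H^\A$ are less than $1$, so it is nominally stable. Set $x_{ij}=1$ if $\bar a_j>0$, and $x_{ij}=0$ otherwise. Then $x=(1+\gamma)PH^\V x\ne0$.

Take $\A=\U_p$ and $\varphi_{ij}=a_{ij}+\kappa$, with $\kappa>0$. For the response to an arbitrary $u$, one has $x_{ij}=f_j+u_{ji}$. With $F^2:=\sum_i\bar a_if_i^2$, Lemma~\ref{lem:dual} and the Cauchy--Schwarz inequality give
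\[
(1+\gamma)F^2=\sum_{i,j}a_{ij}f_i(f_j+u_{ji})\le(1-\delta)F^2+F\|u\|_\varphi .
\]
Also, $\|v\|_\varphi^2=\sum_i(\bar a_i+\kappa m_i)f_i^2\le(1+C\kappa)F^2$, where $C:=\max_{i:\,\bar a_i>0}m_i/\bar a_i$. Hence $\|\tilde G\|_\varphi\le\sqrt{1+C\kappa}/(\gamma+\delta)$. Apply Lemma~\ref{lem:fool}, and let $\kappa\to0$.

(iii) Number the vertices cyclically. For $\chi_p(i)=\sqrt{2/n}\,|\sin(\pi(i-p)/n)|$, every edge has $\delta_{ij}=1-\cos(\pi/n)$. So $\delta\le1-\cos(\pi/n)$. In $H^\circ$, let agent $i$ broadcast $f_i=x_{i,i-1}/(1+\gamma)$. Obtain $H^p$ by reversing the sign of agent $p$, which is not in $\U_p$. These networks are nominally stable as in (ii), and $(1+\gamma)PH^\circ\mathbf1=\mathbf1$.

For $H^p$, one has $(1+\gamma)f=Z(f+\bar u)$, where $\bar u_i:=u_{i,i+1}$ and $Z$ is a signed cyclic shift with $Z^n=-I$. As $Z$ is orthogonal, each singular value of $(1+\gamma)I-Z$ has square at least $\gamma^2+2(1+\gamma)(1-\cos(\pi/n))\ge\Gamma_0^2$. With $\varphi_{i,i+1}=1$ and $\varphi_{i,i-1}=\kappa$, it follows that $\|\tilde G\|_\varphi\le\sqrt{1+\kappa}/\Gamma_0$. Lemma~\ref{lem:fool} and $\kappa\to0$ give $\Gamma^\star_{\rm b}\ge\Gamma_0$.
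\end{proof}

\begin{remark}
Theorem~\ref{thm:opt} concerns tests run with given scalings. It does not cover schemes in which the clusters negotiate model-dependent variables, as in~\cite{AHPR,PHAR} or in a joint search over $\varphi$. The guarantees in Theorems~\ref{thm:main} and~\ref{thm:gain} hold for each multiplier, so they persist under such a search.
\end{remark}

\subsection{Complexity of semi-definite programming verification}
Suppose the multipliers and the splitting are static, and each map $z_i\mapsto(y_i,v_i,x_i)$ has a finite-dimensional time-invariant realization, taken to be minimal. Let $\hat n_p$ be the total state dimension over $\U_p$, and $\hat m_p:=\sum_{i\in\U_p}m_i$. The left side of \eqref{eq:local} is a static form in the outputs of these realizations. By the Kalman--Yakubovich--Popov lemma~\cite{R}, \eqref{eq:local} is equivalent to an LMI of dimension $\hat n_p+\hat m_p$, in a symmetric matrix variable of order $\hat n_p$. These are the dimensions in~\cite{MKC}. For \eqref{eq:localgain}, the matrix variable must also be positive semi-definite, so that it defines a storage function~\cite{Wi}.

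For a given multiplier, \eqref{eq:local} is affine in $t$. For $t=0$, it is affine in $(\varPi_i,\beta_i)$, which may be left free subject to $-\beta_iI\preceq\varPi_i\preceq\beta_iI$. The $p$-th IQC then also involves the multipliers of agents adjacent to $\U_p$, which is one layer more than in~\cite{MKC}. For fixed multipliers and $t=0$, the LMIs decouple on taking $\epsilon_{p,i}=\epsilon_p\chi_p(i)^2$. With bounded degrees and agent orders, the operation count in~\cite{MKC} then gives $O(\sum_p|\U_p|^6)$ per Newton step.

\section{Numerical example and conclusion}\label{sec:example}

Consider all networks on $\G$ that have margin $\Gamma$. Solving \eqref{eq:Gamma0} and \eqref{eq:Gamma1} for $\gamma$ gives
\[
\gamma_-:=\sqrt{\Gamma^2-2\delta+\delta^2}-\delta,\qquad
\gamma_+:=\frac{2\Gamma^2-\delta(2+\Gamma)}{2\Gamma+\delta}.
\]
If $\delta<\Gamma^2/2$, Theorem~\ref{thm:gain} certifies all these networks at radius $\gamma_->0$. By Theorem~\ref{thm:opt}(i), no sound local test does so at a positive radius above $\gamma_+$. In particular, none does so at any positive radius if $\delta\ge\Gamma^2$. As a partition is refined, the worst-case guarantee is therefore lost between $\delta=\Gamma^2/2$ and $\delta=\Gamma^2$.

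For a chain in which each cluster has an agent of its own, and consecutive clusters share $\ell$ agents, Lemma~\ref{lem:index}(a) gives $\delta=1-\cos(\pi/(2\ell+2))$. The index is set by the width of the overlaps, however long the clusters are. For small $\Gamma$, the transition occurs at $\ell$ of order $1/\Gamma$, and beyond it the loss decays as $\ell^{-2}$. Clusters of about $2\ell+1$ agents suffice, at a cost of $O(n\ell^5)$ per Newton step. Table~\ref{tab} evaluates the closed-form bounds. No solver experiments are reported.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
overlap $\ell$ & 2 & 3 & 4 & 8 & 14\\\hline
index $\delta$ & 0.1340 & 0.0761 & 0.0489 & 0.0152 & 0.0055\\
radius $\gamma_-$ guaranteed by Theorem~\ref{thm:gain} & none & 0.245 & 0.344 & 0.453 & 0.483\\
limit $\gamma_+$ for all local tests & 0.146 & 0.288 & 0.361 & 0.456 & 0.484
\end{tabular}
\caption{Chains with margin $\Gamma=0.5$; $\gamma_-$ is rounded down and $\gamma_+$ up.}
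\label{tab}
\end{table}

For the 40-agent chain in~\cite[Table~I]{MKC}, the partitions $\PP_2,\PP_3,\PP_4$ all have $\delta=1-\cos(\pi/6)\approx0.134$. Lemma~\ref{lem:index}(c) gives $\delta>0.188$ for $\PP_5$, and $\delta>0.290$ for $\PP_6$. These last two are the partitions reported there as overly conservative. The agreement is only qualitative, since that experiment concerns one network, sampled-data links, and a different splitting.

On a grid of any dimension, products of the chain weights give boxes whose index is no larger than that of the chain. On a $k$-regular graph with second largest adjacency eigenvalue $\lambda_2$, the sub-graph induced by $\U$ has largest eigenvalue at most $\lambda_2+(k-\lambda_2)|\U|/n$. So $\delta\ge(1-\lambda_2/k)(1-\max_p|\U_p|/n)$ by Lemma~\ref{lem:index}(c). On expanders, the worst-case loss of every local test therefore stays bounded away from zero while the clusters contain at most half of the agents.

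In conclusion, a single graph index bounds the conservativeness of partitioned IQC analysis, and for gain-bounded links it determines the best worst-case loss of local tests to first order. The exact value of $\Gamma^\star$ in $[\Gamma_1,\Gamma_0]$ for a general partition remains open. So do the first-order constant for broadcast agents, and lower bounds for other classes of links.

\appendix

\begin{lemma}\label{lem:dual}
There are edge weights $a_{ij}=a_{ji}\ge0$, not all zero, such that, with $\bar a_i:=\sum_{j\in\N_i}a_{ij}$,
\[
\sum_{i,j}a_{ij}f_if_j\le(1-\delta)\sum_i\bar a_if_i^2
\]
for every $p\in[c]$ and every $f\in\real^n$ supported in $\U_p$.
\end{lemma}
\begin{proof}
For symmetric matrices $W_p$ indexed by $\U_p$, let $C$ be the sum of their extensions by zero to $\V$. Consider the program
\[
\text{maximize }\rho\quad\text{subject to}\quad W_p\succeq0,\quad C_{ii}=1\ (i\in\V),\quad C_{ij}\ge\rho\ (\{i,j\}\in\E).
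\]
Its value is $1-\delta$. Indeed, a partition of unity gives $(W_p)_{ij}=\chi_p(i)\chi_p(j)$. Conversely, $\chi_p(i):=\sqrt{(W_p)_{ii}}$ is a partition of unity with $\chi_p(i)\chi_p(j)\ge(W_p)_{ij}$.

The dual program minimizes $\sum_i\nu_i$ over $\nu\in\real^n$ and symmetric non-negative matrices $a$ supported on the edges, with $\sum_{i,j}a_{ij}=1$. Its constraints are $Z_p\succeq0$, where $Z_p$ is the restriction of $\operatorname{diag}(\nu)-a$ to $\U_p$. Both programs are strictly feasible: take positive diagonal $W_p$ and $\rho=-1$ in the first, and equal edge weights and large $\nu_i$ in the second. Both optima are therefore attained, and they are equal~\cite{VB}. At optimal points,
\[
0=\sum_i\nu_i-\rho=\sum_p\operatorname{tr}(Z_pW_p)+\sum_{i,j}a_{ij}(C_{ij}-\rho).
\]
Each term is non-negative, so $Z_pW_p=0$ and $a_{ij}C_{ij}=\rho a_{ij}$. Summing $(Z_pW_p)_{ii}=0$ over the clusters that contain $i$ gives $\nu_i=\sum_ja_{ij}C_{ij}=(1-\delta)\bar a_i$. The claim is now the constraint $Z_p\succeq0$.
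\end{proof}

\begin{lemma}\label{lem:index}
\begin{enumerate}
\item[(a)] Let $\G$ be a path and $c\ge2$. Suppose each cluster contains a vertex that lies in no other, and let $\ell$ be the least number of vertices shared by consecutive clusters. Then $\delta=1-\cos(\pi/(2\ell+2))$.
\item[(b)] If every ball of radius $\ell$ lies in a cluster, and each vertex lies in at most $\bar c$ clusters, then $\delta\le\bar c/(\ell+1)^2$.
\item[(c)] Let $\lambda(\A)$ be the largest adjacency eigenvalue of the sub-graph induced by $\A\subseteq\V$. Then $1-\delta\le\max_p\lambda(\U_p)/\lambda(\V)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Regard $\chi(i):=(\chi_p(i))_p$ as a unit vector, so that $1-\delta_{ij}$ is the cosine of the angle between $\chi(i)$ and $\chi(j)$.

(a) Order the clusters along the path, and let $\ell_p:=|\U_p\cap\U_{p+1}|$. The vertex just before this overlap lies only in $\U_p$, and the vertex just after it lies only in $\U_{p+1}$. Their vectors are orthogonal, and they are $\ell_p+1$ edges apart. So one of these edges has angle at least $\pi/(2\ell_p+2)$. Rotating by equal steps across each overlap attains the bound.

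(b) If some cluster equals $\V$, then $\delta=0$. Otherwise, let $\psi_p(i)$ be the distance from $i$ to $\V\setminus\U_p$, and $\chi(i):=\psi(i)/|\psi(i)|$. Here $|\psi(i)|\ge\ell+1$. For an edge $\{i,j\}$, the vector $\psi(i)-\psi(j)$ has at most $2\bar c$ non-zero entries, each of modulus at most $1$. The claim follows from
\[
|\psi(i)-\psi(j)|^2=\big(|\psi(i)|-|\psi(j)|\big)^2+2\delta_{ij}|\psi(i)||\psi(j)| .
\]

(c) Let $f\ge0$ be a unit Perron vector of $\G$, and $\chi$ a minimizer in~\eqref{eq:delta}. Then
\[
(1-\delta)\lambda(\V)\le\sum_{i,j}(1-\delta_{ij})f_if_j=\sum_p\sum_{i,j}\chi_p(i)f_i\,\chi_p(j)f_j\le\max_p\lambda(\U_p).\qedhere
\]
\end{proof}

\end{document}
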